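# ON ROOTS OF REDESCENDING M-ESTIMATING EQUATIONS THAT ARE ROBUST AT EVERY DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a root of a redescending location equation can be chosen, at random if necessary, so as to be qualitatively robust at every distribution. The scale is fixed, the loss is bounded and spherically symmetric, and roots outside the convex hull of the sample are not admitted. For the Welsch equation such a choice exists exactly in dimensions one and two. On the line, bisection from a suitable random bracket provides one, and it always returns a local minimum of the loss. In the plane a robust choice exists, but under some distributions it must return a local maximum of the loss with probability tending to one. From dimension three on there is a distribution at which no choice is robust. For the Tukey bisquare there is such a distribution in every dimension.

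2020 *Mathematics subject classification*: primary 62G35; secondary 54C65, 62H12.

*Keywords and phrases*: M-functionals, multiple roots, qualitative robustness, randomized selection.

## 1. Introduction

Let $\mathscr G$ be the set of distributions on Euclidean $r$-space $E^r$, with the Prohorov metric $d_p$, and let $F_n$ be the empirical distribution of $n$ independent identically distributed observations. An M-estimator of location is a root, for $G=F_n$, of

$$(1.1)\qquad K_G(\tau)=\int\psi(x-\tau)\,dG(x)=0 .$$

When $\psi$ redescends there may be many roots, and one has to be selected. Clarke [3, 4] studied selection functionals for this purpose. In [5] he showed that one root is weakly continuous throughout a Prohorov neighbourhood of the model, and hence robust there in the sense of Hampel [13]. It is in this sense that the bisquare of Beaton and Tukey [1] is called globally robust in [5]. We ask whether some other way of selecting a root can enlarge the neighbourhood to the whole of $\mathscr G$.

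Continuity cannot deliver this, since already on two-point distributions a root has to jump (Lemma 1). Hampel's definition, however, concerns only the *law* of the estimator. That law might pass gradually from one root to another, provided that consistency is given up at some distributions far from the model. The question is whether this can be arranged at all distributions at once.

The answer depends on the dimension. Take the Welsch function $\psi(x)=x e^{-|x|^2/2}$ of [7]. For $r=1$ and $r=2$ we construct a randomized root that is robust everywhere and is the usual M-estimator near the normal model. For $r=2$ any such root must sometimes be a local maximum of the loss. For $r\ge3$ we construct a distribution at which no sequence of roots is robust, whether randomized or not, and whether consistent or not. The same happens for the bisquare in every dimension.

Earlier positive results rest on a unique root or minimizer. This is so in [3, 5], in the regression results of Fasano *et al.* [10], and in Dudley, Sidenko and Wang [9], where fitting a scale jointly by the $t$ likelihood gives a functional on the line that is continuous everywhere. Freedman and Diaconis [12] showed that tied minima can make an M-estimator inconsistent. Closest to our question is Mizera [17], whose forms of Hampel's theorem and its converse allow for set-valued functionals; there robustness together with consistency leads back to continuity. We know of no earlier treatment of whether a robust root exists once consistency is dropped. Our removable roots are a variant of the inessential fixed points of Fort [11]. The main difficulty is to make every root removable for an analytic equation of the convolution form (1.1).

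## 2. Robust roots and some known theorems

A *root estimator* is a sequence $\{T_n\}$ of possibly randomized estimators such that, for every sample, $T_n$ is with probability one a root of $K_{F_n}$ in the convex hull of the sample. The last requirement only excludes roots at which every observation has weight zero, such as the roots of the bisquare equation far from the data.

Following [13], $\{T_n\}$ is *robust at* $F$ if for every $\epsilon>0$ there is a $\delta>0$ such that, for all $n$,

$$(2.1)\qquad d_p(F,G)<\delta\quad\text{implies}\quad d_p\big(\mathrm{Law}_F(T_n),\mathrm{Law}_G(T_n)\big)<\epsilon .$$

It is *asymptotically robust at* $F$ if (2.1) is required only for $n\ge n_0(\epsilon)$, as in Huber [14]. Our negative results use this weaker notion.

We need three published theorems.

MICHAEL [15]. *Let $X$ be a metric space and $Y$ a Banach space. For $x\in X$ let $\Gamma(x)\subset Y$ be nonempty, closed and convex. Suppose that $\{x\mid\Gamma(x)\cap V\ne\emptyset\}$ is open for every open $V\subset Y$. Then there is a continuous $f:X\to Y$ with $f(x)\in\Gamma(x)$ for all $x$.*

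We apply this with $Y$ the dual of the space of bounded Lipschitz functions. In it $\mathscr G$ is closed and convex, and the norm induces weak convergence [8, Chapter 11].

SULLIVAN [19]. *Near each of its points, the zero set of a nonzero real analytic function on $E^2$ consists of that point and an even number, possibly zero, of otherwise disjoint arcs issuing from it.*

For polynomials this is in Milnor [16, §3].

PALEY AND WIENER (see [18, Chapter III]). *An entire function on $\mathbb C^r$ that is bounded by $Ce^{C|z|}$ for some $C$, and is square integrable on $E^r$, has a Fourier transform of compact support.*

## 3. Assumptions and main results

CONDITIONS K

K1: $\psi(x)=w(|x|)\,x$, where $w\ge0$ is continuous and $w(0)>0$. The function $\psi$ is bounded and has bounded continuous partial derivatives, and
$$k(x)=\int_{|x|}^\infty s\,w(s)\,ds<\infty .$$

K2: $w>0$ everywhere, and $k$ extends to a bounded holomorphic function on $\{z\in\mathbb C^r\mid|\mathrm{Im}\,z|<\vartheta\}$ for some $\vartheta>0$.

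Under K1 we have $K_G=\nabla L_G$, where
$$L_G(\tau)=\int k(x-\tau)\,dG(x).$$
The loss is $k(0)-L_G$, so the maxima of $L_G$ are the roots usually sought. If $w>0$ everywhere, every root is a weighted mean of $G$.

Both conditions hold for the Welsch weight $w(s)=e^{-s^2/2}$ and for $w(s)=(1+s^2)^{-\alpha-1}$ with $\alpha>0$. The bisquare weight $(1-s^2/c^2)_+^2$ satisfies K1 only. We write $\Phi_\theta$ for the normal distribution $N(\theta,I)$ and $\delta_x$ for the unit mass at $x$.

THEOREM 1. *Assume K1 and K2, and let $r\le2$. There is a weakly continuous map $G\mapsto\mu_G$ of $\mathscr G$ into itself with the following properties.*

(a) *$\mu_G$ is supported by the roots of $K_G$. If $r=1$ it is supported by the strict local maxima of $L_G$.*

(b) *The map is equivariant under translations and orthogonal transformations.*

(c) *There is an $\epsilon>0$ such that, whenever $G$ is within $\epsilon$ of some $\Phi_\theta$ or $\delta_\theta$, the function $L_G$ has a unique maximizer $T[G]$ and $\mu_G=\delta_{T[G]}$.*

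(d) *The root estimator $T_n$ drawn from $\mu_{F_n}$ is robust at every $F\in\mathscr G$, and $\mathrm{Law}_F(T_n)\to\mu_F$.*

(e) *There is also a nonrandomized root estimator $T_n^*$, symmetric in the observations, that is asymptotically robust at every $F$ and satisfies $\mathrm{Law}_F(T^*_n)\to\mu_F$.*

By (c), near the model $T_n$ almost surely coincides with the usual M-estimator for all large $n$, so no asymptotic efficiency is lost there. We do not claim that $T_n^*$ is equivariant.

THEOREM 2. *Assume K1 and one of the following:*

(a) *$w$ has compact support, and $r\ge1$;*

(b) *$k(x)=O(|x|^{-A})$ at infinity for some $A>3$, and $r\ge3$.*

*Then there is an $F\in\mathscr G$ at which no root estimator is asymptotically robust. In case (b), if $A>r$, then $F$ can be taken to have a positive continuous density.*

THEOREM 3. *Assume K1 and let $r=2$. There is an $F\in\mathscr G$ such that any root estimator that is asymptotically robust at $F$ is, with $F$-probability tending to one, a strict local minimum of $L_{F_n}$.*

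The three theorems combine to give the following.

COROLLARY. *Assume K1, K2 and $k(x)=O(|x|^{-A})$ for some $A>3$. A root estimator that is robust at every distribution exists if and only if $r\le2$. One that is in addition always a local maximum of $L_{F_n}$ exists if and only if $r=1$.*

## 4. Proofs

Condition K1 is assumed throughout. Suppose $G_j\to F$ weakly. Since $k$ and $\psi$ are bounded and Lipschitz, $L_{G_j}\to L_F$ and $K_{G_j}\to K_F$ uniformly. The Hessians of $L_{G_j}$ converge locally uniformly, since the derivative of $\psi$ is bounded and continuous.

Each $L_G$ vanishes at infinity. Under K2 it is also positive and real analytic, and in particular nonconstant.

If $F$ has a density $g$ that is a nonincreasing function of $|x|$, then

$$(4.1)\qquad K_F(\tau)\cdot\tau=\tfrac12\int w(|y|)\,(y\cdot\tau)\,\{g(y+\tau)-g(y-\tau)\}\,dy\le0 .$$

For $F=\Phi_0$ the inequality is strict when $\tau\ne0$.

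We begin with an elementary observation.

LEMMA 1. *If $w>0$ everywhere, no root of (1.1) is weakly continuous on all of $\mathscr G$.*

PROOF OF LEMMA 1. Put $\psi_1(s)=sw(s)$, and fix $a>0$ and a unit vector $e$. At $(1-p)\delta_{-ae}+p\delta_{ae}$ a continuous root has the form $t(p)e$, with $t(0)=-a$ and $t(1)=a$. For $0<p<1$ we have $|t(p)|<a$ and
$$\frac p{1-p}=\frac{\psi_1(a+t(p))}{\psi_1(a-t(p))}.$$
Thus $t(p)$ is injective, hence increasing, and $t(1/2)=0$. It follows that $\psi_1(a+t)>\psi_1(a-t)$ for $0<t<a$. As $a$ is arbitrary, $\psi_1$ is increasing on $(0,\infty)$, which contradicts $k<\infty$. □

If an everywhere asymptotically robust root estimator converged in probability to a constant under each $G$, that constant would be a continuous root. So $\mu_F$ in Theorem 1 is necessarily nondegenerate for some $F$.

LEMMA 2. *Assume K2 and let $r=1$. Draw $(a,b)$ from the density proportional to*

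$$(4.2)\qquad K_G(a)^+\,K_G(b)^-\,1\{a<b\},$$

*and apply the bisection method to $K_G$ on $[a,b]$. The limit is almost surely a strict local maximum of $L_G$. Its law is weakly continuous in $G$, and equivariant under translations and reflection.*

PROOF OF LEMMA 2. Since $L_G$ is positive and vanishes at infinity, $K_G$ is positive somewhere to the left of a maximizer and negative somewhere to its right. Also $\int|\psi|=2k(0)<\infty$. So (4.2) has a finite positive integral and defines a distribution $\pi_G$.

Let $G_j\to F$, and take $X_j\sim G_j$ and $X\sim F$ with $X_j\to X$ almost surely. Then
$$\|K_{G_j}-K_F\|_{1}\le \mathrm E\,\|\psi(X_j-\cdot)-\psi(X-\cdot)\|_{1}\to0 .$$
Hence $\pi_{G_j}\to\pi_F$ in total variation.

The zeros of $K_F$ are isolated, and every possible midpoint has the form $(1-t)a+tb$ with $t$ a dyadic rational. So for $\pi_F$-almost every $(a,b)$ no midpoint is a zero. The successive brackets then satisfy $K_F(a_i)>0>K_F(b_i)$ and shrink to a zero $\tau_F(a,b)$. As this zero is isolated, $K_F$ is positive just to its left and negative just to its right. It is therefore a strict local maximum of $L_F$.

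For such $(a,b)$ and each $i$, the first $i$ steps for $G_j$ agree with those for $F$ once $j$ is large. Hence $\tau_{G_j}(a,b)\to\tau_F(a,b)$. Together with the convergence of $\pi_{G_j}$, this proves continuity. Equivariance is clear from the construction. □

In the plane the maxima may form a curve. The next lemma finds an isolated extremum inside it.

LEMMA 3. *Let $f$ be real analytic on $E^2$ and let $D$ be a closed disc. If the maximum or the minimum of $f$ over $D$ is not attained on $\partial D$, then the interior of $D$ contains a strict local extremum of $f$.*

PROOF OF LEMMA 3. Suppose not. Let $\Omega\subset D$ be the inside of a Jordan curve, and suppose that the maximum or minimum $v$ of $f$ over $\overline\Omega$ is not attained on $\partial\Omega$. The set $Z=\{x\in\Omega\mid f(x)=v\}$ is compact, consists of critical points, and by supposition has no isolated point. By Sullivan's theorem and compactness, $Z$ is a finite graph in which every vertex has degree at least two. So $Z$ contains a Jordan curve.

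Applied to the interior of $D$, this gives a Jordan curve $C_1$ on which $\nabla f=0$ and $f=v_1$. Let $\Omega_1$ be its inside. Since $f$ is not constant on $\Omega_1$, its maximum or its minimum over $\overline\Omega_1$ differs from $v_1$. We obtain a Jordan curve $C_2\subset\Omega_1$ of critical points, with value $v_2\ne v_1$. Continuing in this way gives disjoint curves $C_i$ whose insides satisfy $\overline\Omega_{i+1}\subset\Omega_i$.

Some point lies in every $\Omega_i$, and a line through it meets every $C_i$. The derivative of $f$ along this line has infinitely many zeros in $D$, so $f$ is constant on the line. This contradicts $v_1\ne v_2$. □

LEMMA 4. *Assume K2 and let $r=2$. There is a weakly continuous map $G\mapsto\nu_G$, equivariant under translations and orthogonal transformations, such that $\nu_G$ is supported by the roots of $K_G$.*

PROOF OF LEMMA 4. Let $S(G)$ be the set of strict local extrema of $L_G$. It is nonempty, by Lemma 3 applied to a large disc.

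Let $\tau_0\in S(F)$ and $G_j\to F$. If $D$ is a small disc centred at $\tau_0$, then $L_F(\tau_0)$ is strictly above, or strictly below, all values of $L_F$ on $\partial D$. The same holds for $L_{G_j}$ when $j$ is large, and then $S(G_j)$ meets $D$ by Lemma 3. Thus each point of $S(F)$ is a limit of points of $S(G_j)$.

Let $\Gamma(G)$ be the closed convex set of distributions supported by $\overline{S(G)}$. Those with finite support in $S(G)$ are dense in it. So each member of $\Gamma(F)$ is a limit of members of $\Gamma(G_j)$, and Michael's theorem gives a continuous choice $\nu^0_G\in\Gamma(G)$.

To obtain equivariance, let $c(G)$ minimize
$$\int\{(1+|x-\tau|^2)^{1/2}-(1+|x|^2)^{1/2}\}\,dG(x).$$
This function of $\tau$ is strictly convex, tends to infinity, and converges locally uniformly when $G$ converges weakly. Hence $c(G)$ is well defined, equivariant and continuous. Shift $G$ by $-c(G)$, apply $\nu^0$, and shift back; call the result $\nu^1_G$. Finally let $\nu_G$ be the Haar average of $O^{-1}\nu^1_{OG}$ over orthogonal matrices $O$. Both operations preserve continuity and membership of $\Gamma(G)$. □

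PROOF OF THEOREM 1. *Parts* (a)–(c). Let $\nu_G$ be given by Lemma 2 or Lemma 4. Let $\mathscr N$ be the set of $G$ for which $L_G$ has a unique maximizer $T[G]$ and a negative definite Hessian there.

As in [3, 5], $\mathscr N$ is open and $T$ is continuous on it. Indeed, let $G_j\to F\in\mathscr N$. The maximizers of $L_{G_j}$ tend to $T[F]$, and on a fixed ball about $T[F]$ the Hessian of $L_{G_j}$ is eventually negative definite.

Clearly $\delta_0\in\mathscr N$. Also $\Phi_0\in\mathscr N$, by (4.1) and because the Hessian at $0$ is $-\int w(|y|)\,yy'\,d\Phi_0(y)$. Let $\mathscr C$ be the set of all $\Phi_\theta$ and $\delta_\theta$. By translation invariance there is an $\epsilon>0$ such that $d_p(G,\mathscr C)<3\epsilon$ implies $G\in\mathscr N$.

Let $\zeta(G)\in[0,1]$ be a continuous function of $d_p(G,\mathscr C)$ that equals $1$ for distances at most $\epsilon$ and $0$ for distances at least $2\epsilon$. Then
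$$\mu_G=\zeta(G)\,\delta_{T[G]}+(1-\zeta(G))\,\nu_G$$
is continuous and satisfies (a)–(c).

*Part* (d). This is Hampel's argument; see also Cuevas [6]. Let $G_j\to F$ and $n_j\to\infty$, and let $\hat G_j$ be the empirical distribution of $n_j$ observations from $G_j$. Chebyshev's inequality, applied to a countable convergence-determining family of bounded continuous functions, shows that $\hat G_j\to F$ in probability. Hence

$$(4.3)\qquad \mathrm{Law}_{G_j}(T_{n_j})\to\mu_F .$$

This holds in particular when $G_j=F$ for all $j$. For fixed $n$, $\mathrm{Law}_G(T_n)$ is continuous in $G$, because $\mu_{F_n}$ is continuous in the sample.

If (2.1) failed, there would be $G_j\to F$ and $n_j$ for which the two laws stay $\epsilon$ apart. Along a subsequence $n_j$ is constant or tends to infinity, and either case gives a contradiction.

*Part* (e). We first construct a Borel map $Q:\mathscr G\times[0,1)\to E^r$, in the manner of Blackwell and Dubins [2], such that

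(i) $Q(\mu,u)$ lies in the support of $\mu$;

(ii) $Q(\mu,\cdot)$ carries Lebesgue measure to $\mu$;

(iii) for each $\mu$, $Q$ is jointly continuous at $(\mu,u)$ for all but countably many $u$.

For each $l\ge1$ take continuous functions $\varphi_{l,1},\varphi_{l,2},\ldots\ge0$ with sum $1$ and with supports of diameter at most $1/l$. Put $\mu_{i_1\ldots i_l}=\varphi_{1,i_1}\cdots\varphi_{l,i_l}\,\mu$. Divide $[0,1)$ into consecutive half-open intervals whose lengths are the masses of $\mu_1,\mu_2,\ldots$. Divide the $i$th of these according to the masses of $\mu_{i1},\mu_{i2},\ldots$, and so on.

Each $u$ determines a sequence $i_1,i_2,\ldots$. The supports of the $\mu_{i_1\ldots i_l}$ are nested nonempty compact sets with diameters tending to zero, and we let $Q(\mu,u)$ be their common point. Then $Q$ is Borel and (i) holds. Each interval is mapped into the support of a measure whose mass is the length of that interval, which gives (ii) on letting $l\to\infty$. The endpoints of each interval are finite sums of masses and so are continuous in $\mu$. This gives (iii) at every $u$ that is not an endpoint.

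Next let $P$ be a continuous map of $[0,1]$ onto $[-\pi/2,\pi/2]^r$. Let $h(x)$ be the least $t$ with $P(t)=(\arctan x_1,\ldots,\arctan x_r)$. This function is lower semicontinuous, hence Borel. Define
$$U_n=n^{-1/4}\sum_{i=1}^nh(X_i)\pmod 1,\qquad T_n^*=Q(\mu_{F_n},U_n).$$
By (i) this is a root estimator. It remains to prove (4.3) for $T^*_n$, since asymptotic robustness then follows as in part (d). If $F$ is a point mass, (4.3) follows from (c) and (i).

Suppose that $F$ is not a point mass. Then the variance $v_j$ of $h(X)$ under $G_j$ is bounded away from zero for large $j$. Otherwise $h(X)$, and with it $P(h(X))$, would converge in law to a constant along a subsequence, and $F$ would be a point mass.

Let $X,X'$ be independent with law $G_j$, and let $l\ne0$ be an integer. Since $\cos y\le1-y^2/4$ for $|y|\le1$, for large $j$ we have
$$\big|\mathrm E\,e^{2\pi ilU_{n_j}}\big|^2=\Big[\mathrm E\cos\big(2\pi l\,n_j^{-1/4}\{h(X)-h(X')\}\big)\Big]^{n_j}\le(1-v_jn_j^{-1/2})^{n_j}\to0 .$$
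Thus $U_{n_j}$ is asymptotically uniform, while $\mu_{\hat G_j}\to\mu_F$ in probability. Now (ii), (iii) and the continuous mapping theorem give (4.3). □

We turn to the negative results. Call $\tau_0$ *removable at* $F$ if there are a point $x_0$ and a neighbourhood of $\tau_0$ in which, for every $0<\eta<1$, the equation (1.1) for
$$F^\eta=(1-\eta)F+\eta\,\delta_{x_0}$$
has no root.

LEMMA 5. *Let $\{T_n\}$ be a root estimator that is asymptotically robust at $F$. Let $N$ be an open set outside which every point is removable at $F$. Then $\Pr_F(T_n\in N)\to1$. In particular, if every point is removable, no such estimator exists.*

PROOF OF LEMMA 5. Given $\epsilon$, take $\delta$ as in (2.1) and a compactly supported $G$ within $\delta$ of $F$. Under $G$ the estimator stays in a fixed ball, by the convex hull requirement. So there is a closed ball $B$ with $\Pr_F(T_n\in B)\ge1-\epsilon$ for all large $n$.

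Let $\tau_0$ be removable. Take closed balls $V_1\subset V_2$ of different radii, centred at $\tau_0$, such that no $K_{F^\eta}$ vanishes in $V_2$. Under $F^\eta$ we have $K_{F_n}\to K_{F^\eta}$ uniformly almost surely, so $\Pr_{F^\eta}(T_n\in V_2)\to0$. Since $d_p(F,F^\eta)\le\eta$, asymptotic robustness gives $\limsup\Pr_F(T_n\in V_1)\le\epsilon'$ for every $\epsilon'>0$ smaller than the difference of the radii. Hence $\Pr_F(T_n\in V_1)\to0$.

Finitely many such balls $V_1$ cover $B\setminus N$. Therefore $\liminf\Pr_F(T_n\in N)\ge1-\epsilon$. □

Fix from now on an $a>0$ with $w(a)>0$.

LEMMA 6. *If there is a continuous vector field $v$ with $v(\tau_0)\ne0$ and $K_F\cdot v\ge0$ near $\tau_0$, then $\tau_0$ is removable at $F$.*

PROOF OF LEMMA 6. Take $x_0=\tau_0+a\,v(\tau_0)/|v(\tau_0)|$. Then $\psi(x_0-\tau)\cdot v(\tau)>0$ near $\tau_0$, so $K_{F^\eta}\cdot v>0$ there for every $\eta$. □

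PROOF OF THEOREM 2(a). Suppose $w(s)=0$ for $s\ge c$, and let $F$ be uniform on a ball about the origin of radius greater than $c$. By (4.1), Lemma 6 applies at each $\tau_0\ne0$ with $v(\tau)=-\tau$. Near the origin $K_F=0$, so it applies there with a constant field. Lemma 5 completes the proof. □

PROOF OF THEOREM 3. At $|x|=s>0$ we have $\Delta k=-s^{-1}(s^2w(s))'$. If $s^2w(s)$ were nondecreasing, $k$ would be infinite. So $\Delta k>0$ on some circle about the origin. Let $F$ be uniform on that circle.

Then $L_F$ is rotation invariant, and its Hessian at $0$ is a positive multiple of the identity. Every $\tau_0\ne0$ is removable, by Lemma 6 with $v(\tau)=(-\tau_2,\tau_1)$. Let $N$ be an open disc about $0$ on whose closure the Hessian of $L_F$ is positive definite. With probability tending to one, the Hessian of $L_{F_n}$ is positive definite on $N$ and, by Lemma 5, $T_n\in N$. □

For Theorem 2(b) we use a function that is symmetric about an axis. Lemma 6 then removes every point off the axis. On the axis there will be just one root, placed at the vertex of a conical surface of maxima.

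Write $J=\mathrm{diag}(-1,\ldots,-1,1)$, and let $e_1,\ldots,e_r$ be the coordinate vectors. We write $f\asymp g$ when $f/g$ lies between two positive constants. Recall that for $A>r$ the convolution of $(1+|x|)^{-A}$ with itself on $E^r$ is $O((1+|x|)^{-A})$.

LEMMA 7. *Let $A>r\ge3$. There is a real analytic function $f$ on $E^r$, invariant under rotations about the $e_r$-axis, such that*

(i) *$f\asymp(1+|x|)^{-A}$, and the Fourier transform of $f$ has compact support;*

(ii) *$\nabla f(se_r)\ne0$ for $s\ne0$;*

(iii) *$f=f(0)-\gamma^2$, where $\gamma$ is real analytic and $\gamma(x)=\frac12\beta\,x'Jx+O(|x|^4)$ at the origin, with $\beta>0$.*

PROOF OF LEMMA 7. Choose integers $m$ and $M$ with $2m-2\ge A$ and $2M\ge A+4m$. On the line, let $\omega$ be the convolution of $(1+|s|)^{-A-4m}$ with $(\sin s/s)^{2M}$. Then $\omega$ is even and entire, $|\omega(z)|\le Ce^{2M|z|}$, and $\omega(s)\asymp(1+|s|)^{-A-4m}$ for real $s$. Put
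$$W(s)=\int_0^1u^{4m-1}\omega(us)\,du,\qquad Y(s)=s^{4m}W(s)=\int_0^sy^{4m-1}\omega(y)\,dy,\qquad c_0=Y(\infty).$$
The function $W$ is even, entire, of exponential type, and positive on the line. For $s\ge0$ we have $W(s)\le C(1+s)^{-4m}$ and $c_0-Y(s)\asymp(1+s)^{-A}$.

For a small $\sigma>0$ define
$$q(x)=|x|^{2m}+\sigma\,x'Jx,\qquad f(x)=c_0-q(x)^2\,W(|x|).$$
Since $W$ is even, $f$ extends to an entire function of exponential type on $\mathbb C^r$. It has the required invariance, and (iii) holds with $\gamma=q\,W(|x|)^{1/2}$. Further,
$$\big|f(x)-\{c_0-Y(|x|)\}\big|\le(2\sigma|x|^{2m+2}+\sigma^2|x|^4)\,W(|x|)\le C\sigma(1+|x|)^{2-2m}.$$
As $2m-2\ge A$, it follows that $f\asymp(1+|x|)^{-A}$ for small $\sigma$. The Paley–Wiener theorem gives the rest of (i).

For $s>0$ we have $c_0-f(\pm se_r)=(1+\sigma s^{2-2m})^2\,Y(s)$. The logarithmic derivative of this expression, multiplied by $s$, is

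$$(4.4)\qquad\frac{\omega(s)}{W(s)}-\frac{(4m-4)\sigma}{s^{2m-2}+\sigma}.$$

The first term tends to $4m$ as $s\to0$, and the second is less than $4m-4$. So (4.4) is positive on an interval $(0,s_0]$ that does not depend on $\sigma$. For $s\ge s_0$ the first term is at least $s^{4m}\omega(s)/c_0\ge c_1s^{-A}$, with $c_1>0$. The second is at most $(4m-4)\sigma s^{2-2m}$. Hence (4.4) is positive for all $s>0$ when $\sigma$ is small, which proves (ii). □

LEMMA 8. *Let $k(x)=O(|x|^{-A})$ with $A>r$, and let $f$ be continuous and satisfy Lemma 7(i). For all small $t>0$ there is a distribution $F$, with a positive continuous density, for which $L_F(\tau)$ is a positive multiple of $f(t\tau)$.*

PROOF OF LEMMA 8. Multiplying $k$ by a constant, we may assume $\int k=1$. Put $k_t(x)=t^{-r}k(x/t)$ and $\|u\|=\sup_x(1+|x|)^A|u(x)|$, so that $\|u_1*u_2\|\le C\|u_1\|\,\|u_2\|$. Take a real Schwartz function $\chi$ whose Fourier transform equals $1$ on the support of $\hat f$, and set
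$$u_t(x)=(\chi-\chi*k_t)(x)=\int\{\chi(x)-\chi(x-y)\}\,k_t(y)\,dy .$$

We claim that $\|u_t\|\to0$ as $t\to0$. The region $|y|\le(1+|x|)/2$ contributes at most
$$C(1+|x|)^{-A}\int\min(|y|,1)\,k_t(y)\,dy .$$
In the remaining region $k_t(y)\le Ct^{A-r}(1+|x|)^{-A}$, so its contribution is at most
$$|\chi(x)|\int_{|y|>1/2}k_t(y)\,dy+Ct^{A-r}(1+|x|)^{-A}\int|\chi| .$$
Both bounds are $o(1)(1+|x|)^{-A}$, uniformly in $x$, as claimed.

For small $t$ the series $g=f+u_t*f+u_t*u_t*f+\cdots$ therefore converges in norm, and $\|g-f\|\to0$ as $t\to0$. Since $f\asymp(1+|x|)^{-A}$, the function $g$ is positive, continuous and integrable for small $t$. Its Fourier transform vanishes off the support of $\hat f$, so $\chi*g=g$ and
$$k_t*g=g-u_t*g=f .$$
Let $F$ have density proportional to $g(tx)$. Then $L_F(\tau)$ is proportional to $(k_t*g)(t\tau)=f(t\tau)$. □

PROOF OF THEOREM 2(b). Suppose first that $A>r$, and take $F$ from Lemmas 7 and 8. Then $L_F$ has the invariance and the properties (ii) and (iii) of Lemma 7, with a new $\gamma$ and $\beta$. By Lemma 5 it suffices to show that every $\tau_0$ is removable.

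If $\tau_0$ is off the axis, then since $r\ge3$ there is an infinitesimal rotation $v$ about the axis with $v(\tau_0)\ne0$. We have $K_F\cdot v=0$ everywhere, so Lemma 6 applies. If $\tau_0\ne0$ is on the axis, then $K_F(\tau_0)\ne0$ and Lemma 6 applies with $v=K_F$.

For the origin take $x_0=a(e_1+e_r)/\sqrt2$, so that $x_0'Jx_0=0$. Let $\tau$ be a root for $F^\eta$ in a small ball about the origin. All constants below are independent of $\eta$. The equation for $\tau$ reads
$$2(1-\eta)\,\gamma(\tau)\,\nabla\gamma(\tau)=\eta\,w(|x_0-\tau|)\,(x_0-\tau).$$
Its right side is not zero. Hence $\gamma(\tau)\ne0$, $\tau\ne0$, and $\nabla\gamma(\tau)=\beta\lambda(x_0-\tau)$ for a number $\lambda$ with

$$(4.5)\qquad\lambda\,\gamma(\tau)>0 .$$

Since $\nabla\gamma(\tau)=\beta J\tau+O(|\tau|^3)$, we have
$$J\tau=\lambda(x_0-\tau)+O(|\tau|^3).$$
This gives first $|\lambda|\asymp|\tau|$, next $J\tau=\lambda x_0+O(\lambda^2)$, and then, as $J^2=I$,
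$$\tau=\lambda Jx_0-\lambda^2x_0+O(|\lambda|^3).$$
Using $x_0'Jx_0=0$ we find $\tau'J\tau=-2a^2\lambda^3+O(\lambda^4)$. Therefore
$$\lambda\,\gamma(\tau)=-\beta a^2\lambda^4+O(|\lambda|^5).$$
If the ball is small enough this is negative, contrary to (4.5). So the origin is removable too.

Now suppose only that $A>3$. Carry out the construction in a three-dimensional subspace $H$ of $E^r$, and regard $F$ as a distribution on $E^r$. Let $\tau^\perp$ be the component of $\tau$ orthogonal to $H$. For any $G$ supported by $H$,

$$(4.6)\qquad K_G(\tau)^\perp=-\tau^\perp\int w(|x-\tau|)\,dG(x).$$

Points off $H$ are thus removable, by Lemma 6 with $v(\tau)=-\tau^\perp$. For $\tau_0\in H$, the point $x_0\in H$ chosen above satisfies $|x_0-\tau_0|=a$. So for $G=F^\eta$ the integral in (4.6) is positive near $\tau_0$, and any root near $\tau_0$ must lie in $H$. We have shown that there is none in $H$. Every point is again removable. □

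Consider finally the examples. For the Welsch function, and for $w(s)=(1+s^2)^{-\alpha-1}$ with $\alpha>3/2$, the corollary settles every dimension. On the line the estimator is explicit: draw a bracket from (4.2) with $G=F_n$ and bisect. By Lemma 2 and the proof of Theorem 1(d), this alone is robust at every distribution.

For the bisquare, the root closest to the median is robust near the normal model, by [5]. Theorem 2(a) shows that no root estimator is robust at the uniform distribution on an interval longer than $2c$.

We have not settled $r\ge3$ for more slowly decaying weights, such as those with $0<\alpha\le3/2$. The Cauchy likelihood has an unbounded loss and lies outside Conditions K.
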